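# Adaptive confidence sets for the dynamics of a stochastic volatility model with known noise laws

Claude

*Autonomous unpublished manuscript*

**Summary.** We study the hidden model $X_{i+1}=b(X_i)+\sigma(X_i)\xi_{i+1}$, $Z_i=X_i+\varepsilon_i$, where $(X_i)$ is stationary and mean reverting. Both noise densities are known and analytic, and that of $\xi$ is positive. The Fourier transform of that of $\varepsilon$ decays exponentially, as in the stochastic volatility model. We determine the optimal $\mathbb L^2$ diameter, on a compact interval, of a confidence set for $(b,\sigma)$ that is valid over a Hölder class of order $s$, when the true order is $r\ge s$. The answer depends on the law of $\xi$. If this law is neither Gaussian nor of Pearson type IV (a family containing the Student laws), one set has the minimax diameter $(\ln n)^{-r}$ for every $r$. For Pearson IV laws no adaptation is possible. For the Gaussian law it is impossible for $b$, and possible for $\sigma$ exactly up to $r=2s$. Linearity of the dynamics can be tested at the minimax rate $n^{-1/4}$ in the first case, and only at the rate $(\ln n)^{-s}$ in the other two. When $\sigma$ is an unknown constant, adaptation is restored in all cases, up to a power of $\ln\ln n$ for the Gaussian law.

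KEYWORDS. Adaptive Confidence Set; Deconvolution; Heteroscedastic Autoregression; Hidden Markov Model; Mean Value Property; Minimax Testing.

## 1. Introduction

The volatility of an asset is not observed, and its logarithm is usually assumed to follow a linear autoregression. Comte, Lacour and Rozenholc (2010) drop this assumption. They describe the returns by

$$Y_i=\exp(X_i/2)\eta_i,\qquad X_{i+1}=b(X_i)+\sigma(X_i)\xi_{i+1},$$

with unknown functions $b$ and $\sigma$. Taking logarithms of the squared returns gives

$$Z_i=X_i+\varepsilon_i,\qquad X_{i+1}=b(X_i)+\sigma(X_i)\xi_{i+1},\tag{1}$$

and they estimate $b$ and $\sigma^2$ by adaptive deconvolution. For Gaussian $\eta$ and functions of finite smoothness, the rates are powers of $\ln n$, with an exponent given by the unknown smoothness.

At such a speed, an estimate is hard to use unless the data also tell how accurate it is. This raises two questions. Is there a confidence set for $(b,\sigma)$ whose size follows the true smoothness? And how small a departure from the linear model can be detected?

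Existing theory suggests pessimistic answers. In density deconvolution with supersmooth noise, testing is as slow as estimation (Butucea (2007)). Even in the white noise model, $\mathbb L^2$ confidence balls valid for smoothness $s$ adapt only up to $2s$ (Cai and Low (2006), Robins and van der Vaart (2006)). Confidence bands do not adapt at all unless some functions are removed from the model (Low (1997), Giné and Nickl (2010)).

We answer both questions when the laws of $\varepsilon$ and $\xi$ are known and satisfy Assumptions **A1**–**A2** below. The answer is governed by the law of $\xi$, which plays no part in the usual estimation rates. If coverage is required for smoothness $s$ and the true smoothness is $r\geq s$, the optimal orders in $\mathbb L^2$ on a compact interval are as follows.

| Law of $\xi$ | Diameter for $b$ | Diameter for $\sigma$ | Testing linearity |
|---|---|---|---|
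| Pearson IV, including Student | $(\ln n)^{-s}$ | $(\ln n)^{-s}$ | $(\ln n)^{-s}$ |
| Gaussian | $(\ln n)^{-s}$ | $(\ln n)^{-\min(r,2s)}$ | $(\ln n)^{-s}$ |
| Any other | $(\ln n)^{-r}$ | $(\ln n)^{-r}$ | $n^{-1/4}$ |

One procedure, which has no bandwidth, attains every entry. The lower bounds apply to all procedures using the whole trajectory.

Earlier nonparametric work on Model (1) deals with estimation and identifiability: see van Es *et al.* (2005), Lacour (2008) and Gassiat *et al.* (2020). For regression with errors in variables (Fan and Truong (1993)), pointwise and uniform bands are given by Delaigle *et al.* (2015) and Kato and Sasaki (2019). Specification tests are given by Hall and Ma (2007), Otsu and Taylor (2021) and Song and Yuan (2026). To our knowledge, these works obtain neither honest adaptation nor a polynomial separation rate, uniform over a Hölder ball, under supersmooth noise.

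Several ingredients have a history.

- In regression, a known error variance makes the loss estimable and leads to the rate $n^{-1/4}$ (Li (1989), Baraud (2004), Nickl and van de Geer (2013)). Here the variance is an unknown function, and the shape of the law takes its place. Higher moments are used for identification by Schennach and Hu (2013).
- Our set is a neighbourhood of the empirical law, as in Donoho (1988).
- Linear relations between derivatives of a kernel govern the rates in finite mixtures: see Chen (1995), Ho and Nguyen (2016), and Chen *et al.* (2020) for location-scale kernels including Student's. The relation met here is the stationary equation of a Pearson diffusion (Forman and Sørensen (2008)).
- The lower bounds use mean value properties. For Pearson IV laws, they reflect the link with the hyperbolic plane (Baldi *et al.* (2001)). For the Gaussian law, the classical formula of Fulks (1966) is not smooth enough, and we build another by the method of images (Lerche (1986)).

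Section 2 gives the setting. Confidence sets are studied in Section 3 and tests in Section 4. Section 5 describes the dynamics behind the lower bounds. The proofs occupy Sections 6 to 8, and Section 9 contains the ergodicity bounds.

## 2. General setting and assumptions

### 2.1. The principle

The observations cannot locate oscillations of $(b,\sigma)$ at frequencies much larger than $\ln n$. These oscillations still leave a trace: they act as an additional noise, and replace the law of $\xi$ by a mixture of shifted and rescaled copies of it. If no nontrivial mixture of nearby copies reproduces that law, we can hope to measure the size of the oscillations. This size is exactly the bias that a confidence set has to bound.

### 2.2. Notations and assumptions

We write $g^*(t)=\int e^{itx}g(x)dx$ and $\|g\|_1=\int|g|$. A compact interval $B$ of positive length is fixed, $\|g\|_B^2=\int_B|g|^2$, and $B_1=B+[-1,1]$. The standard Gaussian density is $\varphi$.

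We observe $Z_0,\dots,Z_n$ in the stationary version of (1). The sequences $(\varepsilon_i)$ and $(\xi_i)$ are i.i.d. and independent of each other.

**A1** The density $f_\varepsilon$ of $\varepsilon_1$ is known. For some positive $c,C,\mu$, we have $|f_\varepsilon^*(t)|\ge ce^{-\mu|t|}$ for all $t$, and $\|f_\varepsilon^{(k)}\|_1\le C^kk!$ for all $k\geq1$.

**A2** The density $q$ of $\xi_1$ is known, with mean $0$ and variance $1$. For some positive $c,C$ and some integer $p\ge1$,

$$q(y)\ge ce^{-C|y|^p},\qquad \|q^{(k)}\|_1\le C^kk!\quad(k\ge1),\qquad \sup_{|h|\le1}\int\frac{q''(y+h)^2}{q(y)}dy<\infty .$$

By Cauchy's formula, the derivative bounds hold for a density that is holomorphic in a strip and has bounded $\mathbb L^1$ norms on its horizontal lines. Thus **A1** holds when $\eta$ is standard Gaussian, in which case $|f^*_\varepsilon(t)|=(\cosh \pi t)^{-1/2}$. Assumption **A2** holds, after standardization, for Gaussian and logistic laws, finite Gaussian mixtures, and Student laws with more than two degrees of freedom.

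The density $q$ is of *Pearson type IV* if

$$q(y)=c\,(1+z^2)^{-k_1}\exp(k_2\arctan z),\qquad z=(y-y_0)/l,\quad l>0.$$

The Student laws correspond to $k_2=0$. We call $q$ *regular* if it is neither Gaussian nor of Pearson type IV.

### 2.3. The parameter spaces

For $s>0$, let $k$ be the largest integer strictly below $s$. Let $\|g\|_{s,I}$ be $\max_{j\le k}\sup_I|g^{(j)}|$ plus the Hölder constant of order $s-k$ of $g^{(k)}$ on $I$. Put $[g]_s=\sup_x\|g-g(x)\|_{s,[x-1,x+1]}$. We fix $\bar\rho\in(0,1)$ and $L\ge4$, and define

$$\Theta_s=\big\{\theta=(b,\sigma):\ |b(x)|\le\bar\rho|x|+L,\ \ 1/L\le\sigma\le L,\ \ [b]_s\le L,\ \ [\sigma]_s\le L\big\}.$$

For $r\ge s$, let $\Theta_{s,r}=\Theta_s\cap\Theta_r$.

The set $\Theta_{\rm lin}$ of *linear models* consists of the pairs $b(x)=a_0+\rho x$, $\sigma\equiv\sigma_0$ with $|a_0|\le L$, $|\rho|\le\bar\rho$ and $1/L\le\sigma_0\le L$. It is contained in every $\Theta_s$. A linear model is *interior* if $|a_0|<L$ and $1/L<\sigma_0<L$.

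Each $\theta\in\Theta_s$ defines a geometrically ergodic chain (Section 9). Its stationary density $f_\theta$ satisfies, uniformly in $\theta$,

$$\mathbb E_\theta|X_0|\le C,\qquad \sup_x|f_\theta^{(k)}(x)|\le C_k\quad (k\ge0),\qquad f_\theta(x)\ge ce^{-C|x|^p}.\tag{2}$$

The law of the observations is $\mathbb P_\theta$. A level $\alpha\in(0,1/3)$ is fixed. Constants may depend on $\alpha,s,r,L,\bar\rho,B,q$ and $f_\varepsilon$, but not on $n$ or $\theta$. Bounds on rates are stated for $n$ large enough.

## 3. Confidence sets for $b$ and $\sigma$

### 3.1. The steps of the construction

*First step.* Define

$$\Phi_\theta(t,u)=\mathbb E_\theta e^{itZ_0+iuZ_1},\qquad \hat\Phi_n(t,u)=\frac1n\sum_{j=0}^{n-1}e^{itZ_j+iuZ_{j+1}},$$

and $\|\Phi\|_*^2=\iint|\Phi(t,u)|^2e^{-|t|-|u|}dt\,du$. Section 9 provides a constant $\kappa_0$, depending only on $L,\bar\rho$ and $q$, such that

$$\mathbb E_\theta\|\hat\Phi_n-\Phi_\theta\|_*^2\le\kappa_0/n.\tag{3}$$

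*Second step.* With $\kappa=(\kappa_0/\alpha)^{1/2}$, set

$$\hat{\mathcal C}_n=\{\theta\in\Theta_s:\ \|\hat\Phi_n-\Phi_\theta\|_*\le\kappa n^{-1/2}\}.$$

A random set $\mathcal C$ is *honest* if $\mathbb P_\theta(\theta\in\mathcal C)\ge1-\alpha$ for all $\theta\in\Theta_s$. By Markov's inequality, $\hat{\mathcal C}_n$ is honest for every $n$.

### 3.2. Bounds for the diameter

Let $|\mathcal C|_b$ and $|\mathcal C|_\sigma$ be the $\|\cdot\|_B$-diameters of the two projections of $\mathcal C$. Let $d_n(b;s,r)$ be the infimum of the numbers $d$ for which some honest set satisfies

$$\mathbb P_\theta(|\mathcal C|_b\le d)\ge1-\alpha\quad\text{for all }\theta\in\Theta_{s,r}.$$

Define $d_n(\sigma;s,r)$ in the same way.

THEOREM 3.1. *Assume **A1**–**A2** and let $r\ge s>0$.*

*(i) If $q$ is regular, then $d_n(b;s,r)\asymp d_n(\sigma;s,r)\asymp(\ln n)^{-r}$.*

*(ii) If $q$ is Gaussian, then $d_n(b;s,r)\asymp(\ln n)^{-s}$ and $d_n(\sigma;s,r)\asymp(\ln n)^{-\min(r,2s)}$.*

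*(iii) If $q$ is of Pearson type IV, then $d_n(b;s,r)\asymp d_n(\sigma;s,r)\asymp(\ln n)^{-s}$.*

*All these orders are attained by $\hat{\mathcal C}_n$, which does not depend on $r$.*

The proof shows that $(\ln n)^{-r}$ cannot be improved even if $r$ is known. In case (i), adaptation is therefore free over the whole range $r\geq s$, however small $s$ is. In the other cases, the lower bounds $(\ln n)^{-s}$ and $(\ln n)^{-2s}$ already hold at each interior linear model.

### 3.3. The homoscedastic model

The failure of adaptation comes from the dependence of $\sigma$ on the state. Let $\Theta^c$ be the set of pairs with constant $\sigma$. The set $\hat{\mathcal C}^c_n=\hat{\mathcal C}_n\cap\Theta^c$ has coverage at least $1-\alpha$ over $\Theta_s\cap\Theta^c$.

THEOREM 3.2. *Assume **A1**–**A2**, and let $r\ge s>0$ and $\theta=(b,\sigma)\in\Theta_{s,r}\cap\Theta^c$. On the event $\{\theta\in\hat{\mathcal C}^c_n\}$, every $(b_1,\sigma_1)\in\hat{\mathcal C}^c_n$ satisfies:*

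*(i) $\|b_1-b\|_B\le C(\ln n)^{-r}$, if $q$ is not Gaussian;*

*(ii) $\sup_B|b_1-b|\le C(\ln\ln n/\ln n)^{r}$, if $q$ is Gaussian.*

The lower bound $(\ln n)^{-r}$ remains valid in this submodel (Section 6.5). Part (ii) thus gives a uniform confidence *band* that adapts to every $r\ge s$, up to a factor $(\ln\ln n)^r$, with no self-similarity condition. We do not know whether this factor is necessary.

## 4. Testing linearity

Let $\delta_n(s)$ be the infimum of the numbers $\delta$ for which some test of

$$H_0:\ \theta\in\Theta_{\rm lin}\qquad\text{against}\qquad H_1:\ \theta\in\Theta_s,\ \ \inf_{\theta_0\in\Theta_{\rm lin}}\|\theta-\theta_0\|_B>\delta$$

has both maximal error probabilities at most $\alpha$.

THEOREM 4.1. *Assume **A1**–**A2** and let $s>0$. Then*

$$\delta_n(s)\asymp\begin{cases}n^{-1/4}&\text{if $q$ is regular,}\\ (\ln n)^{-s}&\text{if $q$ is Gaussian or of Pearson type IV.}\end{cases}$$

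*Both orders are attained by rejecting $H_0$ when $\hat{\mathcal C}_n$ contains no linear model. If $q$ is regular and the true model is linear, both diameters of $\hat{\mathcal C}_n$ are at most $Cn^{-1/4}$ with probability at least $1-\alpha$.*

For example, nonlinearity is detected at a polynomial rate under logistic innovations, and at a logarithmic rate under Student innovations. The statement concerns a fixed $q$: the constants are not claimed to be uniform as $q$ approaches an exceptional law.

## 5. Oscillating dynamics

Fix an interior linear model $\theta_0=(a_0+\rho x,\sigma_0)$. With a continuous $1$-periodic curve $(u,v)$, where $v>-1$, we associate the dynamics

$$b(x)=a_0+\rho x+\sigma_0u(\omega x),\qquad \sigma(x)=\sigma_0(1+v(\omega x)).\tag{4}$$

Let $U$ be uniform on $[0,1]$ and independent of $\xi$. We denote by $\bar q$ the density of $u(U)+(1+v(U))\xi$. Let $\bar{\mathbb P}_{\bar q}$ be the law of $Z_0,\dots,Z_n$ when the hidden chain follows $\theta_0$ with innovation density $\bar q$, and starts at time $-n$ with density $q$.

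PROPOSITION 5.1. *Under **A1**–**A2**, there is a constant $C_0$ with the following property. If $\omega=C_0\ln n$ and the pair $\theta$ in (4) belongs to $\Theta_s$, then $\|\mathbb P_\theta-\bar{\mathbb P}_{\bar q}\|_{TV}\le C/n$, uniformly in the curve.*

This explains why $q$ is assumed known: otherwise, any such oscillation could be attributed to the innovation law. For the exceptional laws, knowing $q$ does not help.

PROPOSITION 5.2. *Let $q$ be Gaussian or of Pearson type IV, and let $k\ge1$ be an integer. For all small $a>0$, there is a $1$-periodic curve $(u,v)$ such that*

$$\bar q=q,\qquad \|u\|_{C^k}+\|v\|_{C^k}\le Ca,\qquad \operatorname{Var}u(U)\ge ca^2 .$$

*Moreover, $\mathbb Ev(U)^2\ge ca^2$ in the Pearson IV case, and $\mathbb Ev(U)^2\ge ca^4$ in the Gaussian case.*

## 6. Proofs

We call $\theta=(b,\sigma)$ and $\theta_1=(b_1,\sigma_1)$ in $\Theta_s$ *close* if $\|\Phi_\theta-\Phi_{\theta_1}\|_*\le2\kappa n^{-1/2}$. Any two elements of $\hat{\mathcal C}_n$ are close, and the true parameter is one of them with probability at least $1-\alpha$. All the upper bounds, including those for the test, therefore reduce to deterministic bounds for close pairs.

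In Sections 6.1–6.3 and 7, $\theta$ and $\theta_1$ are close. We write $f,f_1$ for their stationary densities and $\mathbb E,\mathbb E_1$ for the expectations. Put

$$T=\ln n,\qquad M=4\mu+2,\qquad m=\frac{T}{2M},\qquad N(g)^2=\int|g^*(t)|^2e^{M|t|}dt .$$

If $g^*$ is supported in $[-m,m]$, then

$$N(g)\le Cn^{1/4}\|g\|_{\mathbb L^2}.\tag{5}$$

Let $\mathcal T$ be the space of real Schwartz functions with compactly supported Fourier transform. It is dense in the real Schwartz space.

### 6.1. Two preliminary lemmas

LEMMA 6.1. *For continuous integrable $g,h$ and $|\rho|\le1$,*

$$|(\mathbb E-\mathbb E_1)[g(X_0)h(X_1-\rho X_0)]|\le Cn^{-1/2}N(g)N(h),\qquad |(\mathbb E-\mathbb E_1)g(X_0)|\le Cn^{-1/4}N(g).$$

*Proof.* By Fourier inversion, the first difference equals

$$\frac1{4\pi^2}\iint g^*(-t)h^*(-u)\frac{(\Phi_\theta-\Phi_{\theta_1})(t-\rho u,u)}{f_\varepsilon^*(t-\rho u)f_\varepsilon^*(u)}\,dt\,du .$$

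The Cauchy–Schwarz inequality and **A1** give the first bound. For the second, take $\rho=0$ and $h(y)=e^{-y^2/n}$. Then $N(h)\le Cn^{1/4}$, $|1-h(y)|\le|y|n^{-1/2}$ and $\sup|g|\le CN(g)$. We conclude with (2). $\square$

LEMMA 6.2. *Uniformly over close pairs, $\sup\{|\theta(x)-\theta_1(x)|:|x|\le T^{1/(2p)}\}\to0$.*

*Proof.* Let $|x_0|\le T^{1/(2p)}$ and $g(x)=\exp(-T^{3/4}(x-x_0)^2)$. Then $N(g)\le\exp(CT^{3/4})=n^{o(1)}$. By (2), both $\int gf$ and $\int gf_1$ exceed $\exp(-CT^{1/2})$, so their ratio tends to one by Lemma 6.1. The region $|x-x_0|>T^{-1/16}$ contributes at most $\exp(-T^{5/8})$ to each integral, which is a negligible fraction.

Fix $h\in\mathcal T$ and apply Lemma 6.1 to $g$ and $h(\cdot-b(x_0))$, with $\rho=0$. As $\Theta_s$ is uniformly equicontinuous, we get, uniformly in $x_0$ and in the pair,

$$\mathbb Eh\big(\sigma(x_0)\xi\big)-\mathbb Eh\big(b_1(x_0)-b(x_0)+\sigma_1(x_0)\xi\big)\to0 .$$

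Take any sequence of pairs and points. Choosing $h\ge0$, $h\neq0$, shows that $b_1(x_0)-b(x_0)$ stays bounded. Any limit point $(d,\tau,\tau_1)$ of $(b_1-b,\sigma,\sigma_1)(x_0)$ is then such that $\tau\xi$ and $d+\tau_1\xi$ have the same law. Hence $d=0$ and $\tau=\tau_1$. $\square$

### 6.2. The test functions

With $\psi\in\mathcal T$ we associate $\Psi(u,v)=\mathbb E\psi(u+(1+v)\xi)$. This function is bounded and $C^\infty$ on $\mathbb R\times(-1,\infty)$. We say that $\psi$ is *flat* if $\Psi$ and $\nabla\Psi$ vanish at the origin.

LEMMA 6.3. *The following statements hold in a neighbourhood of the origin.*

*(a) There are $\psi_1,\psi_2\in\mathcal T$ with $(\Psi_1,\Psi_2)=(u,v)+O(u^2+v^2)$.*

*(b) If $q$ is regular, some flat $\psi$ satisfies $\Psi\ge u^2+v^2$.*

*(c) If $q$ is not Gaussian, some flat $\psi$ satisfies $\Psi\ge u^2-Cv^2$.*

*(d) If $q$ is Gaussian, some flat $\psi$ satisfies $\Psi\ge v^2-9u^4$.*

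*Proof.* Let $Q\ge0$ be a polynomial of degree at most two, $\ell$ an affine function and $c_0$ a constant. Suppose that

$$\mathbb E[Q(\xi)\psi''(\xi)+\ell(\xi)\psi'(\xi)+c_0\psi(\xi)]=0\quad\text{for all }\psi\in\mathcal T.\tag{6}$$

Replacing $\psi$ by $\psi(\cdot/R)$ and letting $R\to\infty$ gives $c_0=0$. By density of $\mathcal T$, $(Qq)'-\ell q$ is a constant $c_1$. Since $\ell q$ is integrable, $Q(y)q(y)=c_1y+O(1)$, and nonnegativity forces $c_1=0$. Thus

$$Q\,q'/q=\ell-Q'.$$

There are four cases.

- If $Q=0$, then $\ell=0$.
- If $Q$ is a positive constant, then $q$ is Gaussian.
- If $Q$ has degree two and no real root, integration shows that $q$ is of Pearson type IV.
- If $Q\neq0$ has a real root, that root is double. The affine function $\ell-Q'$ then has a double root, so it vanishes and $q'=0$. This is impossible.

The first case shows that the linear forms $\Psi(0)$, $\partial_u\Psi(0)$, $\partial_v\Psi(0)$ on $\mathcal T$ are independent. This gives (a).

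For (b), the Hessians $\nabla^2\Psi(0)$ of flat functions form a linear space. Suppose that it misses the open cone of positive definite matrices. By separation, it is orthogonal to a nonzero positive semidefinite matrix $A$. With $Q(y)=(1,y)A(1,y)^\top$, the form

$$\operatorname{tr}(A\nabla^2\Psi(0))=\mathbb E[Q(\xi)\psi''(\xi)]$$

vanishes on flat functions. It is therefore a combination of the three forms above, which is (6) with $Q\ne0$. So $q$ is not regular. For regular $q$, some Hessian is thus positive definite, and (b) follows after multiplying $\psi$ by a constant.

Similarly, if $\partial_u^2\Psi(0)=0$ for every flat $\psi$, then (6) holds with $Q=1$ and $q$ is Gaussian. Otherwise we can impose $\partial_u^2\Psi(0)=6$, which gives (c).

For (d), the functions $\varphi,\dots,\varphi^{(4)}$ are linearly independent. We can thus choose $\psi$ with $\mathbb E\psi^{(j)}(\xi)=0$ for $j\le3$ and $\mathbb E\psi^{(4)}(\xi)=24$. In the variable $e=(1+v)^2-1$ we have $\partial_e\Psi=\frac12\partial_u^2\Psi$. Hence

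$$\Psi=u^4+6u^2e+3e^2+o(u^4+e^2)=(e+3u^2)^2+2e^2-8u^4+o(u^4+e^2),$$

and $|e|\ge|v|$. $\square$

### 6.3. The upper bounds

**A bound valid for every $q$.** We first show that

$$\sup_{B_1}|\theta-\theta_1|\le Cm^{-s}.\tag{7}$$

Let $x_0\in B_1$, $i\in\{1,2\}$ and $h(y)=\psi_i((y-b(x_0))/\sigma(x_0))$. Put $G(x)=f(x)\mathbb E[h(X_1)\mid X_0=x]$, and define $G_1$ in the same way under $\theta_1$. Both functions are bounded, with bounded Hölder norm of order $s$ on $[x_0-1,x_0+1]$. Moreover $G(x_0)=0$.

Take $W\in\mathcal T$ with $W^*$ supported in $[-1,1]$ and equal to $1$ near $0$. For $g=mW(m(\cdot-x_0))$, Taylor's formula gives

$$\int g\,(G_1-G)=G_1(x_0)+O(m^{-s}).$$

The left side is $O(n^{-1/4}m^{1/2})$ by Lemma 6.1 and (5). As $f_1(x_0)\ge c$, both $\Psi_1$ and $\Psi_2$ are $O(m^{-s})$ at the point $(\theta_1-\theta)(x_0)/\sigma(x_0)$. This point tends to $0$ by Lemma 6.2, so Lemma 6.3(a) yields (7).

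This proves all the upper bounds of order $(\ln n)^{-s}$.

**A second order bound.** Let now $\theta\in\Theta_{s,r}$. We still assume only that $\theta_1\in\Theta_s$. Fix $x_0\in B$, and let $\tilde\theta=(\tilde b,\tilde\sigma)$ be the Taylor polynomial of $\theta$ at $x_0$, of degree the largest integer strictly below $r$.

On $I=[x_0-\delta,x_0+\delta]$, with $\delta\le1$ a small constant, we have $\tilde\sigma\ge1/(2L)$ and $|\theta-\tilde\theta|\le C|x-x_0|^r$. Set

$$(u,v)=(\theta_1-\tilde\theta)/\tilde\sigma\quad\text{on }I.$$

By (7), for small $\delta$ and large $n$, $(u,v)$ stays in the neighbourhood of Lemma 6.3.

Choose now $W\in\mathcal T$ nonnegative, with $W\ge1$ on $[-1,1]$ and $W^*$ supported in $[-1,1]$. A multiple of the square of a function with a narrow spectrum will do. Let $w=mW(m(\cdot-x_0))$.

LEMMA 6.4. *If $\psi$ is flat, then $\big|\int_Iwf_1\Psi(u,v)\big|\le Cm^{-2r}$. If $\sigma$ is constant, the same holds for $\psi=\psi_2$.*

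*Proof.* Let $G(x,y)=\psi(z)$ with $z=(y-\tilde b(x))/\tilde\sigma(x)$. Each derivative $\partial_x^jG$ is a finite combination of the functions $z^i\psi^{(l)}(z)$, with coefficients bounded on $I$. The Taylor polynomial of $G$ in $x$, of degree $J=\lceil2r\rceil$, therefore has the form

$$\tilde G(x,y)=\sum_{j\le J}(x-x_0)^jh_j(y),\qquad h_j\in\mathcal T,\quad N(h_j)\le C,$$

and $|G-\tilde G|\le C|x-x_0|^{2r}$ on $I\times\mathbb R$. Since $W$ decays rapidly, the expectations of $w(X_0)\tilde G(X_0,X_1)$ and of $(w\mathbf 1_I)(X_0)G(X_0,X_1)$ differ by $O(m^{-2r})$ in either model.

By Lemma 6.1 and (5), the expectation of the first variable changes by $O(n^{-1/4}m^{1/2})$ from one model to the other. Hence

$$\int_Iwf_1\Psi(u,v)=\int_Iwf\,\Psi\big((\theta-\tilde\theta)/\tilde\sigma\big)+O(m^{-2r}).$$

Under either hypothesis on $\psi$, $|\Psi((\theta-\tilde\theta)/\tilde\sigma)|\le C|x-x_0|^{2r}$ on $I$. The result follows. $\square$

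If $q$ is regular, Lemmas 6.3(b) and 6.4 give $\int_Iw(u^2+v^2)\le Cm^{-2r}$. Therefore

$$m\int_{|x-x_0|\le1/m}|\theta_1-\theta|^2\le Cm^{-2r}.$$

Integrating over $x_0\in B$ gives $\|\theta_1-\theta\|_B\le Cm^{-r}$. This is the upper bound of Theorem 3.1(i).

If $q$ is Gaussian, (7) gives $|u|\le C(m^{-s}+|x-x_0|^r)$. By Lemmas 6.3(d) and 6.4,

$$\int_Iwv^2\le C(m^{-2r}+m^{-4s}).$$

The same integration gives $\|\sigma_1-\sigma\|_B\le C(m^{-r}+m^{-2s})$, as required in Theorem 3.1(ii).

For Theorem 3.2(i), $v$ is a constant which tends to $0$, and $\int_Iwf_1\asymp1$. Let $V=\int_Iwf_1u^2$. We apply Lemma 6.4 to the function of Lemma 6.3(c), and then to $\psi_2$:

$$V\le C(m^{-2r}+v^2),\qquad |v|\le C(m^{-2r}+V+v^2).$$

Thus $V+|v|\le Cm^{-2r}$, and we conclude as before.

**The linear case.** Let $q$ be regular and $\theta=(a_0+\rho x,\sigma_0)$. Take $\psi$ from Lemma 6.3(b), $h(y)=\psi((y-a_0)/\sigma_0)$ and $g(x)=\exp(-x^{4p})$. The function $g$ is entire and decays rapidly in every horizontal strip, so $N(g)<\infty$. Since $\mathbb E[g(X_0)h(X_1-\rho X_0)]=0$, Lemma 6.1 gives

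$$\int gf_1\,\Psi\big((\theta_1-\theta)/\sigma_0\big)\le Cn^{-1/2}.$$

The region $|x|>T^{1/(2p)}$ contributes $O(e^{-T^2})$. Elsewhere, the integrand is at least $gf_1|\theta_1-\theta|^2/\sigma_0^2$, by Lemma 6.2. Hence $\|\theta_1-\theta\|_B^2\le Cn^{-1/2}$. This completes the upper bounds of Theorem 4.1. $\square$

### 6.4. Proof of Proposition 5.1

By (12) in Section 9, starting the chain $\theta$ at time $-n$ with density $q$ changes $\mathbb P_\theta$ by at most $C\gamma^n$, where $\gamma<1$.

Call a transition *averaged* if the argument $\omega X_i$ of $(u,v)$ is replaced by an independent uniform variable $U_i$. For $-n\le j\le n$, consider the chain whose transitions $X_i\to X_{i+1}$ are averaged for $i<j$ and follow (4) for $i\ge j$. The value $j=-n$ gives the chain $\theta$, and $j=n$ gives $\bar{\mathbb P}_{\bar q}$.

We compare the chains of indices $j$ and $j+1$. Condition on all variables of index less than $j$, including $U_{j-1}$. Then $X_j$ has a density $\pi$, which is a shifted copy of $q$ with scale in $[1/L,L]$. Both chains evolve in the same way after time $j+1$, so it suffices to compare the laws of $(Z_j,X_{j+1})$.

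Let $q_t$ be the density of $a_0+\sigma_0u(t)+\sigma_0(1+v(t))\xi$, and put

$$\Gamma_t(x)=\pi(x)f_\varepsilon(z-x)q_t(y-\rho x).$$

At the point $(z,y)$, the two densities are

$$\int\Gamma_{\omega x}(x)dx=\int_0^1\frac1\omega\sum_{l\in\mathbb Z}\Gamma_t\Big(\frac{l+t}\omega\Big)dt\qquad\text{and}\qquad\int_0^1\!\!\int\Gamma_t(x)dx\,dt .$$

By Poisson's summation formula, for $k\ge2$ they differ by at most

$$\int_0^1\sum_{l\ne0}|\Gamma_t^*(2\pi\omega l)|dt\le\omega^{-k}\int_0^1\|\Gamma_t^{(k)}\|_1dt .$$

We integrate in $(z,y)$ and use Leibniz's formula with **A1**–**A2**. The total variation distance is at most $(C/\omega)^kk!$. For $k=\lfloor\omega/(eC)\rfloor$, this is at most $C'e^{-c\omega}$. Summing over the $2n$ steps and taking $C_0=2/c$ gives the result. $\square$

### 6.5. The lower bounds

Suppose that $\theta,\theta_1\in\Theta_s$ satisfy $\|\mathbb P_\theta-\mathbb P_{\theta_1}\|_{TV}<1-3\alpha$. No test can then separate them with both errors at most $\alpha$. Moreover, under $\mathbb P_\theta$, an honest set contains both with probability greater than $\alpha$. So $\mathbb P_\theta(|\mathcal C|_b\le d)\ge1-\alpha$ implies $d\ge\|b-b_1\|_B$, and likewise for $\sigma$.

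We take $\omega=C_0\ln n$ and use two elementary facts.

- If the $C^{\lceil s\rceil}$ norm of the curve is at most $c\,\omega^{-s}$ with $c$ small, then (4) belongs to $\Theta_s$.
- If $g$ is $1$-periodic, then $\|g(\omega\cdot)\|_B^2\asymp\mathbb Eg(U)^2$. The projection of $g(\omega\cdot)-\mathbb Eg(U)$ on the affine functions in $\mathbb L^2(B)$ has norm $O(\sup|g|/\omega)$.

*The bound $(\ln n)^{-r}$.* Take the two curves $u=v=\pm a\cos(2\pi\cdot)$, with $a=c\,\omega^{-r}$. They give two elements of $\Theta_{s,r}$ with the same $\bar q$. By Proposition 5.1, their laws are at distance $O(1/n)$. Both of their components differ by at least $ca$ in $\|\cdot\|_B$. Taking $v=0$ gives the same bound for $b$ in $\Theta^c$.

*The exceptional laws.* Take the curve of Proposition 5.2, with $k=\lceil s\rceil$ and $a=c\,\omega^{-s}$. Proposition 5.1, applied to this curve and to the zero curve, gives $\|\mathbb P_\theta-\mathbb P_{\theta_0}\|_{TV}\le C/n$. The function $b$ is at distance at least $ca$ from all affine functions. The norm $\|\sigma-\sigma_0\|_B$ is at least $ca$ in the Pearson IV case, and at least $ca^2$ in the Gaussian case. This gives the remaining logarithmic lower bounds.

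*The bound $n^{-1/4}$.* Take $u=a\cos(2\pi\cdot)$, $v=0$ and $a=cn^{-1/4}$. Since $\mathbb Eu(U)=0$,

$$\bar q(y)-q(y)=\mathbb E\Big[u(U)^2\int_0^1(1-t)\,q''(y-tu(U))dt\Big].$$

By Jensen's inequality and **A2**, $\int(\bar q-q)^2/q\le Ca^4$. The Kullback divergence between $\bar{\mathbb P}_{\bar q}$ and $\bar{\mathbb P}_q$ is at most that between the hidden paths, hence at most $2nCa^4$. Pinsker's inequality and Proposition 5.1 give

$$\|\mathbb P_\theta-\mathbb P_{\theta_0}\|_{TV}\le Cc^2+C/n<1-3\alpha$$

for small $c$. The distance from $\theta$ to $\Theta_{\rm lin}$ is of order $a$. This completes the proofs of Theorems 3.1 and 4.1. $\square$

## 7. Proof of Theorem 3.2(ii)

Here $q=\varphi$, and $\sigma,\sigma_1$ are constants. Put $\tau=\sigma^2-\sigma_1^2$.

*First step: moments.* For integers $0\le j\le T$,

$$|(\mathbb E-\mathbb E_1)[g(X_0)X_1^j]|\le(CT)^{j+1}n^{-1/2}N(g).\tag{8}$$

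Indeed, let $\chi=\mathbf 1_{[-T,T]}*\varphi$ and $h(y)=y^j\chi(y)$. Since $|\chi(y+it)|\le e^{t^2/2}\chi(y)$, Plancherel's formula on the lines $\operatorname{Im}y=\pm M/2$ gives $N(h)\le(CT)^{j+1}$.

In both models, $|X_1|$ is stochastically dominated by the sub-Gaussian variable $L\sum_{l\ge0}\bar\rho^{\,l}(1+|\xi_l|)$. The expectation of $|X_1|^j(1-\chi(X_1))$ is thus at most $(CT)^{j+1}e^{-cT^2}$. Now (8) follows from Lemma 6.1.

*Second step: localization.* Let $A\geq1$ be an integer to be chosen. The constants $c,C$ below do not depend on $A$, although the required size of $n$ does. Set

$$k=\lceil\ln T\rceil,\qquad K=4Ak\lceil r+1\rceil+4,\qquad \Delta=K/m .$$

For $x_0\in B_1$, put $z=(x-x_0)/\Delta$, and let $w(x)$ be the probability density proportional to $(\sin z/z)^K$. Its spectrum lies in $[-m,m]$, and so does that of its product with any polynomial of degree at most $K-2$. Moreover,

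$$w(x)\le C\sqrt K\Delta^{-1}\min(1,|z|^{-K}),\qquad \int wf\asymp1 .$$

Let $\tilde b$ be the Taylor polynomial of Section 6.3, $d=b-\tilde b$ and $d_1=b_1-\tilde b$. We have $|d|\le C\Delta^r$ for $|z|\le2$, and $|d|\le C\Delta^r|z|^{r+1}$ for $|z|>2$. The latter bound also holds for $d_1$ when $|x-x_0|>1$. Hence, for $1\le j\le Ak$,

$$\int wd^{2j}+\int_{|x-x_0|>1}wd_1^{2j}\le(C\Delta^r)^{2j}.\tag{9}$$

Consider the Hermite polynomial $P(y)=\mathbb E(y+i\sigma_1\xi)^{2j}$, and expand $w(x)P(y-\tilde b(x))$ in powers of $y$. The coefficients have their spectrum in $[-m,m]$, and their $\mathbb L^2$ norms are at most $e^{O(k^2)}=n^{o(1)}$. We compute the expectation of $w(X_0)P(X_1-\tilde b(X_0))$ in both models. By (5) and (8), for $1\le j\le Ak$,

$$\Big|\int wf_1d_1^{2j}-\sum_{l=0}^j\binom{2j}{2l}(2l-1)!!\,\tau^l\int wfd^{2j-2l}\Big|\le n^{-1/5}\le\Delta^{2jr}.\tag{10}$$

The same inequality holds with $(f,d)$ and $(f_1,d_1)$ exchanged and $\tau$ replaced by $-\tau$.

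*Third step: a uniform bound.* If $\tau>0$, we use (9), (10) and $(2l-1)!!\le(2k)^l$ for $l\le k$. If $\tau\le0$, we use the exchanged inequality, in which all terms of the sum are nonnegative. In both cases,

$$\int wd_1^{2k}\le\big(C(\Delta^r+\sqrt{k\tau_+})\big)^{2k}.$$

Let $\delta=T^{-1-r/\min(s,1)}$. For $|x-x_0|\le\delta$, we have $w(x)\ge1$ and $|d_1(x)-d_1(x_0)|\le C\Delta^r$. Also $\delta^{-1/(2k)}\le C$, by the choice of $k$. Since $d_1(x_0)=b_1(x_0)-b(x_0)$, we obtain

$$D:=\sup_{B_1}|b_1-b|\le C(\Delta^r+\sqrt{k\tau_+}).\tag{11}$$

*Last step.* Suppose that $\tau>0$. Take $x_0\in B$ and $j=Ak$ in (10), and keep only the term $l=j$. On $[x_0-1,x_0+1]$ we have $|d_1|\le|d|+D$. By (9),

$$c\,(2j-1)!!\,\tau^j\le\big(C(D+\Delta^r)\big)^{2j}.$$

As $(2j-1)!!\ge(j/e)^j$, this and (11) give

$$\sqrt{Ak\tau}\le C_1(\Delta^r+\sqrt{k\tau}),$$

with $C_1$ independent of $A$. Choose $A\ge4C_1^2$. Then $\sqrt{k\tau}\le\Delta^r$.

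Thus $D\le C\Delta^r$ whatever the sign of $\tau$, and $\Delta\asymp\ln\ln n/\ln n$. $\square$

## 8. Proof of Proposition 5.2

### 8.1. Pearson IV laws

Write $q(y)=c|(y-\zeta_0)^{-\lambda}|^2$, with $\zeta_0=y_0+il$ and $\lambda=k_1+ik_2/2$. The density of $u+(1+v)\xi$ is

$$q_\zeta(y)=c(1+v)^{2k_1-1}|(y-\zeta)^{-\lambda}|^2,\qquad \zeta=u+(1+v)\zeta_0 .$$

Let $\zeta$ run over the circle $\zeta=(\zeta_0-z\bar\zeta_0)/(1-z)$, where $z=ae^{i\vartheta}$. In every $C^k$ norm,

$$u=-2a(l\sin\vartheta+y_0\cos\vartheta)+O(a^2),\qquad v=2a\cos\vartheta+O(a^2).$$

We have $y-\zeta=(y-\zeta_0)(1-ze_y)/(1-z)$, where $e_y=(y-\bar\zeta_0)/(y-\zeta_0)$ has modulus one. With the weight $\varpi(\vartheta)=(1+v)^{1-2k_1}|(1-z)^{-\lambda}|^2$, it follows that

$$\int_0^{2\pi}q_\zeta(y)\varpi(\vartheta)d\vartheta=q(y)\int_0^{2\pi}|(1-ae^{i\vartheta}e_y)^{-\lambda}|^2d\vartheta .$$

By rotation, the last integral does not depend on $y$. Integrating in $y$ shows that it equals $\int_0^{2\pi}\varpi$.

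Parametrize the circle by $U=\int_0^\vartheta\varpi\big/\int_0^{2\pi}\varpi$. Then $\bar q=q$. As $a\to0$, $\varpi\to1$ in every $C^k$ norm, which gives the other claims. $\square$

### 8.2. The Gaussian law

LEMMA 8.1. *For every $k\ge1$, there is a $1$-periodic $C^k$ curve $(x,t)$, with $x$ nonconstant, $0\le t\le1$ and $t\not\equiv0$, such that*

$$\mathbb E\exp\big(izx(U)+z^2t(U)/2\big)=1\quad\text{for all }z\in\mathbb R .$$

Given the lemma, take $u=ax$ and $v=(1-a^2t)^{1/2}-1$. Then $\bar q^*(z)=e^{-z^2/2}$, and the bounds of Proposition 5.2 are immediate.

**Proof of Lemma 8.1.** The identity holds for the exit position and exit time of a Brownian motion from a bounded space-time domain. The difficulty is to parametrize the exit law smoothly by a uniform variable. We choose a domain that is wide at both ends, on the parabolic scale.

*The curve.* Fix $N=k+1$, $\beta=N/(N+1)$ and $0<\nu<1/k$. For $R>0$, set

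$$F(y,R)=c\int_{\mathbb R}|\zeta|^{\nu-1}\exp\big(\zeta y-\zeta^2R/2-|\zeta|^\beta\big)d\zeta,$$

where $c$ is such that $F(0,0)=1/2$.

The function $F$ is even and strictly convex in $y$, and $F_R=-F_{yy}/2<0$. For $y\ne0$, it decreases from $\infty$ to $0$ as $R$ goes from $0$ to $\infty$. So $F(y,R)=1$ has a unique solution $R(y)$. This solution is even and smooth for $y\neq 0$. It increases from $0$ to $\infty$ on $(0,\infty)$, with $R'=2F_y/F_{yy}$. Put $R(0)=0$ and

$$t=\frac1{1+R(y)},\qquad x=yt,\qquad \varpi(y)=\sqrt t\,\varphi(y\sqrt t)\,\frac{F_y^2}{F_{yy}}\big(y,R(y)\big).$$

*The identity.* Let $p_t$ be the $\mathcal N(0,t)$ density. For $0<t<1$, define

$$H(x,t)=p_t(x)\big(1-F(x/t,1/t-1)\big)=p_t(x)-c\int p_t(x-\zeta)|\zeta|^{\nu-1}e^{\zeta^2/2-|\zeta|^\beta}d\zeta .$$

Then $H_t=H_{xx}/2$. The function $H(\cdot,t)$ is positive exactly on an interval $(-X(t),X(t))$, whose endpoints describe the curve.

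Let $E(x,t)=e^{izx+z^2t/2}$, so that $E_t=-E_{xx}/2$, and let $I(t)=\int_{-X(t)}^{X(t)}HE\,dx$. Integration by parts gives

$$I'(t)=-\frac{p_t(X)F_y}{2t}\big(E(X,t)+E(-X,t)\big).$$

We have $I(1-)=0$, because $X(1-)=0$ and $0\le H\le p_t$ on the interval. For fixed $w$, $F(w/\sqrt t,1/t-1)=O(t^{\nu/2})$ as $t\to0$. Hence $I(0+)=1$ by dominated convergence.

We integrate $I'$ and substitute $|dt|=2t^2(F_y/F_{yy})dy$ for $y>0$. This gives

$$\int_{\mathbb R}E(x(y),t(y))\,\varpi(y)dy=1 .$$

In particular, $\varpi$ is a probability density. Parametrize the curve by $U=\int_{-\infty}^y\varpi$, and give it the value $(0,0)$ at $U=0$ and $U=1$. It remains to prove $C^k$ regularity at $y=\pm\infty$ and at $y=0$.

*Regularity at infinity.* By symmetry, we may let $y\to+\infty$. We use $\ell=\ln R$ as a parameter, and put $w=y/\sqrt R$. The equation $F=1$ becomes

$$\Lambda(w,e^{-\beta\ell/2})=\frac{\nu\ell}2-\ln c,\qquad \Lambda(w,\delta)=\ln\int|\zeta|^{\nu-1}e^{\zeta w-\zeta^2/2-\delta|\zeta|^\beta}d\zeta .$$

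Consider the probability density proportional to this integrand. Since $\big||\zeta|^\beta-w^\beta\big|\le|\zeta-w|^\beta$, each moment of $\zeta-w$ under it is bounded, uniformly in $w\ge1$ and $0\le\delta\le1$. The same inequality gives $\Lambda=w^2/2+O(w)$.

The partial derivatives of $\Lambda$ are joint cumulants of $\zeta$ and $-|\zeta|^\beta$. They thus grow at most polynomially in $w$, and $\Lambda_w=w+O(1)$. It follows that $w^2\sim\nu\ell$. By implicit differentiation, each derivative of $w$ in $\ell$ is bounded by a power of $\ell$.

Consequently, $x=w\sqrt R/(1+R)$, $t=1/(1+R)$ and all their derivatives in $\ell$ are $O(R^{-1/2+o(1)})$. On the other hand,

$$\frac{dU}{d\ell}=\tfrac12\sqrt{tR}\;\varphi\big(w\sqrt{tR}\big)\,\Lambda_w=R^{-\nu/2+o(1)},$$

and each derivative of its logarithm is bounded by a power of $\ell$.

The $j$-th derivatives of $x$ and $t$ with respect to $U$ are therefore $O(R^{-1/2+j\nu/2+o(1)})$. They tend to zero for $j\le k$, because $k\nu<1$. So the periodic curve is $C^k$ at the integers.

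*Regularity at zero.* For small $y>0$, write $R=Sy^{N+2}$ and $\zeta=wy^{-N-1}$. For $\zeta>0$, the exponent in $F$ is $\Xi_S(w)/y^N$, where

$$\Xi_S(w)=w-Sw^2/2-w^\beta=w^2\big(g(w)-S/2\big),\qquad g(w)=w^{-1}-w^{\beta-2}.$$

The function $g$ has a single critical point $w_0$ on $(0,\infty)$, which is a nondegenerate positive maximum. Let $S_0=2g(w_0)$. For $S$ near $S_0$, $\Xi_S$ has a nondegenerate local maximum $w(S)$ near $w_0$. Its value $\Xi(S)$ satisfies $\Xi(S_0)=0$ and $\Xi'(S_0)=-w_0^2/2\neq0$.

Let $\chi$ be a smooth cutoff, equal to $1$ near $w_0$ and supported in a small neighbourhood of it. We split the integrals with $1-\chi(\zeta y^{N+1})$ and $\chi(\zeta y^{N+1})$. For $j=0,1,2$, this gives

$$(\partial_y^jF)(y,Sy^{N+2})=A_j(y,S)+y^{N/2-(N+1)(j+\nu)}e^{\Xi(S)/y^N}a_j(y^N,S).$$

Consider the second term. The Morse lemma gives $a_j(h,S)=\int G_j(\sqrt h\,z,S)\varphi(z)dz$, with $G_j$ smooth and compactly supported in its first variable. This is the heat semigroup at time $h$ applied to $G_j$. So $a_j$ is smooth up to $h=0$, and $a_j(0,S)=w(S)^ja_0(0,S)>0$.

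Consider the first term. On the support of $1-\chi$, the exponent is at most $-c'|\zeta|^\beta$, uniformly for $S$ near $S_0$. This is clear for $\zeta<0$. For $\zeta>0$, the ratio $\Xi_S(w)/w^\beta$ tends to $-1$ at $0$ and to $-\infty$ at infinity, and $\Xi_{S_0}<0$ away from $w_0$.

We can thus differentiate under the integral, and $A_j$ is smooth up to $y=0$. For $i\le N$,

$$\partial_y^iA_0(0,S)=c\int\zeta^i|\zeta|^{\nu-1}e^{-|\zeta|^\beta}d\zeta .$$

This does not depend on $S$, equals $1/2$ for $i=0$, and vanishes for odd $i$.

The equation $F=1$ now reads

$$\Xi(S)=y^N\Big[\ln\frac{1-A_0}{a_0}+\big((N+1)\nu-N/2\big)\ln y\Big].$$

The right side, extended by zero to $y\le0$, is of class $C^{N-1}=C^k$. The implicit function theorem gives a $C^k$ solution $S(y)$ with $S(0)=S_0$. By uniqueness, $R(y)=S(y)y^{N+2}$ for small $y\geq0$.

Along the curve,

$$y^{(N+1)j}\partial_y^jF=y^{(N+1)j}A_j+(1-A_0)a_j/a_0 .$$

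Hence $F_y^2/F_{yy}$ is $C^k$ for $y\ge0$. As $a_1^2=a_0a_2$ at $y=0$, it equals $1-A_0+O(y^N)$.

The Taylor polynomials of degree $k$ of $R$ and of $F_y^2/F_{yy}$ at $0+$ are therefore even. So $x$, $t$ and $\varpi$ are $C^k$ across $y=0$, and $\varpi(0)=\varphi(0)/2>0$. The change of parameter from $y$ to $U$ thus preserves $C^k$ regularity. $\square$

## 9. Appendix

We use the following quantitative form of Harris' theorem.

THEOREM 9.1. (Hairer and Mattingly (2011)) *Let $P$ be a Markov kernel and $V\ge0$ a function with $PV\le\gamma_0V+K_0$, where $\gamma_0<1$. Suppose that $P(x,\cdot)\ge\alpha_0\nu_0$ whenever $V(x)\le R_0$, for some probability $\nu_0$, some $\alpha_0>0$ and some $R_0>2K_0/(1-\gamma_0)$. Then $P$ has a unique invariant law $\pi$, $\int Vd\pi\le K_0/(1-\gamma_0)$, and*

$$\|P^j(x,\cdot)-\pi\|_{TV}\le C(1+V(x))\gamma^j,\tag{12}$$

*where $C$ and $\gamma<1$ depend only on $\gamma_0,K_0,R_0$ and $\alpha_0$.*

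For $\theta\in\Theta_s$, the drift condition holds with $V(x)=|x|$, $\gamma_0=\bar\rho$ and $K_0=2L$. The transition density $\sigma(x)^{-1}q((y-b(x))/\sigma(x))$ is bounded below on compact sets, uniformly in $\theta$. So the theorem applies with constants that do not depend on $\theta$.

This gives the first bound in (2). The other two follow from it, from **A2** and from

$$f_\theta(y)=\mathbb E_\theta\big[\sigma(X_0)^{-1}q\big((y-b(X_0))/\sigma(X_0)\big)\big].$$

Finally, by (12), the covariance of $e^{itZ_0+iuZ_1}$ and $e^{itZ_j+iuZ_{j+1}}$ has modulus at most $C\gamma^j$, uniformly in $(t,u)$ and $\theta$. Summing over $j$ and integrating in $(t,u)$ gives (3).
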